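\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\MSE}{\mathrm{MSE}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}

\title{Network estimation via graphon with non-monotone node features:\\
the cost of a fold and the value of a weak second feature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Node features are expected to help in estimating the linkage probabilities of a network generated by a graphon. However, a feature that is a non-monotone function of the latent label can leave a node with several possible positions, even when it is recorded without noise. This paper studies what that ambiguity costs. Suppose that the graphon is Lipschitz, that one noiseless feature has $J\ge2$ monotone branches of comparable conditional probability, and that a second feature, whose mean separates the branches, is observed in Gaussian noise of known level $\sigma\ge1$. We give a polynomial-time estimator, which does not know the feature functions, with mean squared error at most $\min\{n^{-4/5},\sigma^{4(J-1)/3}/n\}$ up to logarithmic factors. For smooth branches, we prove a matching lower bound for all estimators that are polynomials of polylogarithmic degree in the adjacency matrix, however they use the features. The minimax rate, in contrast, is $1/n$ up to a logarithm. We obtain the corresponding rates for every H\"older smoothness and for noisy branch labels with a known distribution. In particular, a two-community block model with one observed covariate has a polynomial gap between its minimax risk and its low-degree risk.
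\end{abstract}

\section{Introduction}

In the graphon model, each of $n$ nodes carries a latent label $u_i\in[0,1]$, and nodes $i$ and $j$ are linked with probability $w(u_i,u_j)$. Much of the difficulty of estimating these probabilities is computational. For a Lipschitz graphon, exhaustive search attains mean squared error $n^{-1}\log n$ \citep{GLZ}, whereas singular value thresholding is guaranteed only $n^{-2/3}$ \citep{Xu}.

Networks usually come with node features. \citet{SWL} modeled a feature as an unknown function of the label plus noise, and proposed feature assisted neighborhood smoothing (FANS). Their error bound is at best $\sqrt{\log n/n}$, with or without features, and they suggested that the flexibility of the feature model explains the absence of a gain. They also drew attention to the difference between monotone features such as $\cos(\pi u)$ and non-monotone ones such as $\cos(2\pi u)$. Their simulations indicate that the latter still help, and their main experiment combines features of both kinds. This raises two questions. How much is a non-monotone feature worth? And how accurate must a second feature be to make up for the lack of monotonicity?

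We answer both questions for a noiseless first feature, under the conditions of Section~\ref{sec:theory} and with low-degree polynomials as the benchmark for efficient estimation. For Lipschitz graphons, a feature that folds the label space gives the rate $n^{-4/5}$, while a monotone feature gives $n^{-1}$. A single missing bit per node is therefore enough to produce a polynomial barrier. A second feature that separates the branches moves the rate to $\min\{n^{-4/5},\nu^{2/3}/n\}$, where $\nu$ is the order of the variance of an unbiased estimate of the branch indicators from that feature.

Section~\ref{sec:background} describes the model and earlier work. The estimator is given in Section~\ref{sec:method}, the theorems in Section~\ref{sec:theory}, and examples in Section~\ref{sec:examples}. All proofs are in the appendices.

\section{Background}\label{sec:background}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\circ$ for the entrywise product. The submatrix of $M$ with rows $V$ and columns $V'$ is $M_{V,V'}$.

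\subsection{Graphon, node features, and branches}

Let $u_1,\dots,u_n$ be independent $\mathrm{Uniform}(0,1)$ variables, let $w:[0,1]^2\to[0,1]$ be symmetric, and put $P_{ij}=w(u_i,u_j)$. Given the labels, the entries $A_{ij}=A_{ji}$, $i<j$, are independent $\mathrm{Bernoulli}(P_{ij})$, and $A_{ii}=0$. The risk of an estimator is
\[
\MSE(\hat P)=\frac1{n(n-1)}\sum_{i\ne j}\E(\hat P_{ij}-P_{ij})^2 .
\]

The first feature is $X_{i1}=f_1(u_i)$. Throughout, $[0,1]$ is partitioned into $J\ge2$ nondegenerate intervals $I_1,\dots,I_J$, called \emph{branches}, on each of which $f_1$ is continuous and strictly monotone. Given the labels, the second features $X_{i2}$ are independent of each other and of $A$. We consider three models for them, each with a \emph{noise index} $\nu$.
\begin{itemize}
\item \emph{Gaussian model.} $X_{i2}=f_2(u_i)+\sigma e_i$, where $e_i\sim N(0,1)$ and $\sigma\ge1$. Put $\nu=\sigma^{2(J-1)}$. This is the model of \citet{SWL} with unequal noise levels.
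\item \emph{Label model.} $X_{i2}\sim F_a$ when $u_i\in I_a$, for arbitrary distributions $F_1,\dots,F_J$. Let $\bar F=J^{-1}\sum_aF_a$, $\ell=(dF_a/d\bar F)_{a\le J}$ and $\Lambda=\int\ell\ell^Td\bar F$. Put $\nu=J/\lambda_{\min}(\Lambda)$. We assume $\nu\in[2,\infty]$, which excludes nearly perfect labels.
\item \emph{One-feature model.} There is no second feature. Put $\nu=\infty$.
\end{itemize}
The noise level $\sigma$ and the distributions $F_a$ may depend on $n$. The branches and the functions $f_1,f_2$ are fixed.

\subsection{Related work}

Without features, the minimax rate for $\alpha$-H\"older graphons is $n^{-2\alpha/(\alpha+1)}+n^{-1}\log n$ \citep{GLZ}. Universal singular value thresholding \citep{Cha} attains $n^{-2\alpha/(2\alpha+1)}$ \citep{Xu}. Neighborhood smoothing \citep{ZLZ}, on which FANS is built, attains $\sqrt{\log n/n}$ for piecewise Lipschitz graphons.

\citet{LG} gave evidence for a computational barrier in graphon estimation by applying the cumulant method of \citet{SW} to block models with many hidden communities. \citet{EGV} used that method with random block means, and showed that in biclustering the column structure helps efficient methods only when the columns can be clustered. Our prior also has random block means. Here, however, the features reveal the blocks, and only one of $J$ values is hidden at each node.

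\citet{KL} study block models whose connection matrix is an unknown function of node covariates. With one uniform covariate and equally likely communities independent of it, this is a special case of our setting. In contextual block models \citep{DSMM}, edges and features are instead independent given the communities, and \citet{GHL} prove that a multi-layer version has no computational gap. The idea that a few revealed labels can remove a hard phase appears in \citet{ZMZ}.

\subsection{Our contribution}

The main contribution is the dependence of the rate on the weak second feature. It requires a new estimator. When $\nu$ is polynomially large, direct use of this feature identifies neither the coefficient of one block nor the branch of one node at the signal level that matters. Our estimator first learns a whole row of block coefficients jointly. It then uses these coefficients to turn a high-rank problem into a low-rank one. The matching lower bound shows that the resulting exponent is not an artifact of the method.

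\section{Methodology}\label{sec:method}

Let $\alpha>0$ be the smoothness of $w$, and put $q=\lceil\alpha\rceil$ and $r=Jq$. Sort the nodes by $X_{i1}$ and cut the list into $G$ consecutive \emph{cells} $\cC_1,\dots,\cC_G$ of size $N$ or $N+1$, where $N=\lfloor n/G\rfloor$. We take
\begin{equation}\label{eq:G}
G=\big\lfloor\min\{G_0,\max(G_1,G_2)\}\big\rfloor,\quad
G_0=n^{\frac1{\alpha+1}},\quad G_1=n^{\frac2{4\alpha+1}},\quad
G_2=(n^{3/2}/\nu)^{\frac1{2\alpha+1}} .
\end{equation}

\subsection{Local subspace smoothing}

The labels of a cell lie in at most $J$ short intervals, so the corresponding rows of $P$ are close to a matrix of rank $r$. We estimate the column space of that matrix in each cell. If $\Pi$ is the block-diagonal orthogonal projection onto the estimated spaces, the estimator is
\begin{equation}\label{eq:est}
\hat P=\Pi A\Pi,\quad\text{with entries truncated to }[0,1].
\end{equation}
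We obtain $\Pi$ from Algorithm~\ref{alg:one} if $G\le G_1$, and from Algorithm~\ref{alg:two} otherwise.

\subsection{Using the first feature alone}

Algorithm~\ref{alg:one} is principal component analysis within each cell. The diagonal of the Gram matrix is biased, a difficulty familiar from heteroskedastic PCA \citep{ZCW}. We correct it with a nearest neighbor, in the spirit of \citet{BGLRV}, using the dissimilarity of \citet{ZLZ}.

\begin{algo}\label{alg:one}
For each $i$, let $i^*$ minimize $\max_{k\ne i,i'}|(A^2)_{ik}-(A^2)_{i'k}|$ over $i'\ne i$. Let $\hat S$ be $A^2$ with its $i$-th diagonal entry replaced by $(A^2)_{ii^*}$. The $g$-th block of $\Pi$ projects onto the eigenvectors for the $r$ largest eigenvalues of $\hat S_{\cC_g,\cC_g}$.
\end{algo}

\subsection{Instruments from the second feature}

Define a function $\psi$ with values in $\R^J$ as follows. In the Gaussian model, $\psi(z)=(\sigma^lHe_l(z/\sigma))_{l=0}^{J-1}$, where $He_l$ is the monic Hermite polynomial for $N(0,1)$. Then $\E[\psi(X_{i2})\mid u_i]=(f_2(u_i)^l)_{l=0}^{J-1}$. In the label model, $\psi=\Lambda^{-1}\ell$. Then $\E[\psi(X_{i2})\mid u_i]$ is the indicator vector of the branch of $u_i$.

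Cut each cell into $q$ consecutive subcells whose sizes differ by at most one. If node $j$ is in the $k$-th subcell of its cell, its \emph{instrument} $\psi_j\in\R^r$ has $\psi(X_{j2})$ as its $k$-th block of length $J$, and zeros elsewhere.

\subsection{Using both features}

Algorithm~\ref{alg:two} compresses the columns of $A$ with the instruments. The Gram matrix of the compressed rows of cell $g$ estimates the block coefficients $R_{g1},\dots,R_{gG}$, up to a common rotation. Given these, the signal is close to a sum of $r^2$ rank-one matrices, each multiplied entrywise by a known pattern. We fit it under a nuclear norm constraint, with smoothed weights similar to those of \citet{FSSS}. One fit is not accurate enough, so we repeat it on the residual with fresh columns, as in boosting.

\begin{algo}\label{alg:two}
Let $T=\lceil2\log_2n\rceil$. Give each node an independent uniform tag in $\{1,2\}\times\{1,\dots,T\}\times\{1,2,3\}$. Let $V$ be the set of nodes whose tag begins with $1$, let $V_g=V\cap\cC_g$, and start from the projections $\Pi_g=0$ on $\R^{V_g}$. In round $t=1,\dots,T$, let $\cB_b$ be the set of nodes tagged $(2,t,b)$, put $Q_g=I-\Pi_g$ and $Q=\mathrm{diag}(Q_g)$, and do the following.
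\begin{enumerate}
\item For $b=1,2$, form the $|V_g|\times rG$ matrix $Z^b_g$ whose $h$-th block is
\[
6TN^{-1/2}\,Q_g\sum_{j\in\cB_b\cap\cC_h}A_{V_g,j}\,\psi_j^T .
\]
\item If $G>N$, add to the range of each $\Pi_g$ the eigenvectors for the $r$ largest eigenvalues of the symmetric part of $Z^1_g(Z^2_g)^T$, and end the round.
\item Otherwise, take the symmetric part of $(Z^1_g)^TZ^2_g$ and keep only the positive ones among its $r$ largest eigenvalues. Write the result as $R_g^TR_g$, where $R_g=[R_{g1},\dots,R_{gG}]$ has $r\times r$ blocks. Let $R=(R_{gh})$.
\item If $R=0$, put $\tilde M=0$. Otherwise let $\bar d=\|R\|_F/\sqrt G$ and
\[
d_g=\bar d+\sum_h\|R_{gh}\|_F^2/\bar d,\qquad d'_h=\bar d+\sum_g\|R_{gh}\|_F^2/\bar d .
\]
For $i\in V_g$ and $j\in\cB_3\cap\cC_h$, put $W^{kl}_{ij}=(R_{gh})_{kl}/\sqrt{d_gd'_h}$. Let $\tilde M$ minimize $\|QA_{V,\cB_3}-\tilde M\|_F^2$, to additive accuracy $1$, over
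\[
\cK=\Big\{\sum_{k,l\le r}W^{kl}\circ\Theta^{kl}:\ \|\Theta^{kl}\|_*\le G\bar d\log n\Big\}.
\]
\item Add to the range of each $\Pi_g$ the top $r$ left singular vectors of $\tilde M_{V_g,\cB_3}$.
\end{enumerate}
Repeat the procedure with the first tag values $1$ and $2$ exchanged, and let $\Pi$ be the direct sum of all the resulting projections.
\end{algo}

Step 4 is a semidefinite program, and the other steps are linear algebra. The estimator therefore runs in polynomial time, given the values $\psi(X_{i2})$. It needs $\alpha$, $J$, and $\sigma$ or the $F_a$. It does not need $f_1$, $f_2$ or the branches.

\section{Theoretical Results}\label{sec:theory}

\begin{definition}[H\"older graphons]
A function is $(\alpha,L)$-smooth on a rectangle if its partial derivatives of orders $1,\dots,q-1$ are bounded by $L$, and those of order $q-1$ are H\"older with exponent $\alpha-q+1$ and constant $L$. Let $\mathcal H$ be the class of graphons that are $(\alpha,L)$-smooth on $[0,1]^2$. Let $\mathcal H^+\supset\mathcal H$ be the class of those that are $(\alpha,L)$-smooth on each $I_a\times I_b$.
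\end{definition}

\begin{definition}[Balance and separation]
The branches are \emph{balanced} if $\Pr(u_1\in I_a\mid X_{11})\ge c_0$ almost surely, for all $a$ and some $c_0>0$. They are \emph{separated} by $f_2$ if $f_2$ is Lipschitz on each branch and $|f_2(u)-f_2(v)|\ge c_0$ whenever $u\ne v$ and $f_1(u)=f_1(v)$.
\end{definition}

\begin{definition}[Smooth fold]
The features have a \emph{smooth $k$-fold} if $k$ of the branches contain nondegenerate closed intervals $I'_a$ that have the same image under $f_1$, and on which $f_1$ is $C^\infty$ with $f_1'\ne0$. In the Gaussian model we also require $f_2$ to be $C^\infty$ on these intervals.
\end{definition}

\begin{definition}[Degree]
An estimator has \emph{degree at most $D$} if each $\hat P_{ij}$ is a polynomial of degree at most $D$ in $A$, whose coefficients are arbitrary measurable functions of the features.
\end{definition}

Define
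\begin{equation}\label{eq:rate}
\rho^*_n=n^{-1}+n^{-\frac{2\alpha}{\alpha+1}},\qquad
\rho_n(\nu)=\rho_n^*+\min\Big\{n^{-\frac{4\alpha}{4\alpha+1}},\ \big(\nu n^{-3/2}\big)^{\frac{2\alpha}{2\alpha+1}}\Big\}.
\end{equation}
The theorems hold for all $\alpha,L>0$ and $n\ge n_0$. The positive constants $c,C,n_0$ depend only on $\alpha$, $L$, the branches and the feature functions.

\begin{theorem}[Polynomial-time upper bound]\label{thm:upper}
In the Gaussian model, assume that the branches are balanced and separated by $f_2$. In the label model, assume that they are balanced. In the one-feature model, assume nothing further. Then the estimator of Section~\ref{sec:method} satisfies
\[
\sup_{w\in\mathcal H^+}\MSE(\hat P)\le C\rho_n(\nu)\log^6n .
\]
\end{theorem}

\begin{theorem}[Low-degree lower bound]\label{thm:lower}
Assume a smooth $J$-fold in the Gaussian and label models, or a smooth $2$-fold in the one-feature model. For every $D\ge1$, every estimator of degree at most $D$ satisfies
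\[
\sup_{w\in\mathcal H}\MSE(\hat P)\ge cD^{-6}\rho_n(\nu),
\]
even if it knows the joint distribution of labels and features.
\end{theorem}

\begin{theorem}[Minimax rate]\label{thm:minimax}
Under the assumption of Theorem~\ref{thm:lower}, with infima over all estimators,
\[
c\rho_n^*\le\inf_{\hat P}\sup_{w\in\mathcal H}\MSE(\hat P)\le\inf_{\hat P}\sup_{w\in\mathcal H^+}\MSE(\hat P)\le C\rho_n^*\log n .
\]
\end{theorem}

When both sets of assumptions hold and $D$ is polylogarithmic, Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to logarithmic factors. For Lipschitz graphons the common rate is
\[
\rho_n(\nu)\asymp\min\{n^{-4/5},\ \nu^{2/3}/n\}.
\]
The second feature improves the exponent when $\nu$ is polynomially below $n^{3/10}$, and it restores the minimax exponent when $\nu$ is bounded. In the one-feature model, $\rho_n(\infty)$ exceeds $\rho_n^*$ by a power of $n$ exactly when $\alpha>1/2$.

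Theorem~\ref{thm:minimax} supports the suggestion of \citet{SWL} in one sense: these features leave the minimax exponent of \citet{GLZ} unchanged. Their value is computational.

\section{Illustrative Examples}\label{sec:examples}

In this section $\alpha=1$ and logarithmic factors are omitted. By ``the rate'' we mean the matching polynomial-time upper bound and low-degree lower bound.

\paragraph{One non-monotone feature.}
\citet{SWL} use the non-monotone features $\cos(2\pi u)$, $\cos(4\pi u)$, $\cos(2\pi(1-u)^2)$ and $10u^2-12u+5$. Each has a smooth $2$-fold. Observed alone and without noise, each therefore gives the rate $n^{-4/5}$. For a noiseless monotone feature such as $\cos(\pi u)$, averaging $A$ over pairs of cells with $G=\lfloor\sqrt n\rfloor$ has error of order $n^{-1}$.

\paragraph{The number of branches.}
Let $f_1(u)=Ju\bmod1$ and $f_2(u)=u$ in the Gaussian model. The rate is $\min\{n^{-4/5},\sigma^{4(J-1)/3}/n\}$. Each additional branch costs a factor $\sigma^{4/3}$, until the second feature is of no use.

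\paragraph{Two features can be worth more than either.}
In the last example take $J=2$ and $\sigma=n^\delta$ with $0<\delta<3/20$. The two features together give $n^{-1+4\delta/3}$, and the first alone gives $n^{-4/5}$. With the second alone, low-degree estimators cannot beat $n^{-4/5}$ either. To see this, give them the extra feature $J'u\bmod1$, with $2\delta(J'-1)\ge3/10$, and apply Theorem~\ref{thm:lower}.

\paragraph{Block models with a covariate.}
Let $f_1(u)=Ju\bmod1$ in the label model. Each node then has a uniform community $a$ and an independent uniform covariate $x$, and $\mathcal H^+$ consists of the block models with Lipschitz connection probabilities $B_{ab}(x,x')$. If each node's community is revealed with probability $\theta\le1/2$, then $\Lambda=(1-\theta)\mathbf 1\mathbf 1^T+\theta JI$ and $\nu=1/\theta$. The rate is $\min\{n^{-4/5},\theta^{-2/3}/n\}$, already for $J=2$. About $n^{7/10}$ labels must be revealed before the exponent changes.

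\section{Discussion}

The results have several limits. A low-degree lower bound is standard evidence of computational hardness, but it is not a proof of hardness, and low-degree predictions can fail \citep{HW}. We also do not claim that our estimator has low degree. The first feature is assumed noiseless. The improvement from the second feature needs balance and, in the Gaussian model, separation. Separation fails near the turning points of a continuous $f_1$ when $f_2$ is continuous too. In that case Theorem~\ref{thm:lower} and the one-feature upper bound still apply, but we have not shown that $\rho_n(\nu)$ is attained. Finally, Algorithm~\ref{alg:two} was designed for its analysis and has not been tested numerically.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

``With high probability'' (w.h.p.) means with probability at least $1-n^{-K}$, where the constant $K$ is as large as we wish. We use polynomially many such events. Since the loss is bounded, their failure contributes $O(n^{-2})$ to the risk. By \eqref{eq:G}, $G\ge n^c$ and $N\ge n^c$, and
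\begin{equation}\label{eq:Gfacts}
G^{-2\alpha}+n^{-1}\le C\rho_n(\nu),\qquad G^2/n^2\le G^{-2\alpha}.
\end{equation}
Let $\bar P$ be $P$ with its diagonal set to zero, and let $E=A-\bar P$. Since $P$ is symmetric,
\begin{equation}\label{eq:split}
\|\hat P-P\|_F\le2\|(I-\Pi)P\|_F+\|\Pi E\Pi\|_F+\sqrt n .
\end{equation}
Lemma~\ref{lem:var} bounds the second term. Lemmas~\ref{lem:one} and~\ref{lem:two} bound the first.

Call a random matrix $\Xi$ \emph{$s$-sub-Gaussian} if $\E e^{\langle\Xi,M\rangle}\le e^{s^2\|M\|_F^2/2}$ for all fixed $M$. Given the labels, $E$ and its submatrices are $1$-sub-Gaussian by Hoeffding's lemma. A union bound over nets of two spheres shows that, for fixed $U,U'$ of ranks $k,k'$, w.h.p.
\begin{equation}\label{eq:net}
\|U^T\Xi U'\|\le Cs\|U\|\|U'\|\sqrt{k+k'+\log n}.
\end{equation}
By Chernoff's bound on a grid of intervals, w.h.p.
\begin{equation}\label{eq:spacing}
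\text{every interval of length }l\ge n^{-1}\log^2n\text{ contains between }nl/2\text{ and }2nl\text{ labels.}
\end{equation}

\begin{lemma}\label{lem:approx}
Under \eqref{eq:spacing}, there are vectors $\phi_i\in\R^r$ with $\|\phi_i\|\le C$ and $r\times r$ matrices $B_{gh}$ with the following property. The matrix $P^0_{ij}=\phi_i^TB_{gh}\phi_j$, for $i\in\cC_g$ and $j\in\cC_h$, satisfies $\max_{ij}|P_{ij}-P^0_{ij}|\le\epsilon:=CG^{-\alpha}$.
\end{lemma}

\begin{proof}
By monotonicity, the labels of $\cC_g$ that lie in $I_a$ are consecutive among all labels. They therefore span an interval of length at most $C/G$. Let $u_{ga}$ be one of them. For $i\in\cC_g$ with $u_i\in I_a$, put $t_i=G(u_i-u_{ga})$. Let $\phi_i$ have $(1,t_i,\dots,t_i^{q-1})$ as its $a$-th block and zeros elsewhere. Now take the Taylor expansion of $w$ at each $(u_{ga},u_{hb})$.
\end{proof}

We write $\Delta=P-P^0$.

\begin{lemma}\label{lem:var}
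For $k\le n$, w.h.p.\ $\|\Pi E\Pi\|_F^2\le C(k^2G^2+kn\log n)$ simultaneously for all orthogonal projections $\Pi$ that are block diagonal with rank at most $k$ on each cell.
\end{lemma}

\begin{proof}
Write $\Pi=UU^T$, where $U$ is block diagonal with $k$ columns per cell and $\|U\|\le1$. Such a $U$ has $kn$ free entries, so these matrices have an entrywise $n^{-3}$-net of size at most $(Cn^3)^{kn}$. Passing to the net changes $\|U^TEU\|_F$ by at most $1$. For fixed $U$, this norm is at most twice the maximum of $\langle E,UMU^T\rangle$ over a net of at most $5^{k^2G^2}$ matrices $M$ with $\|M\|_F=1$. A sub-Gaussian union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:one}
If $G\le G_1$, Algorithm~\ref{alg:one} gives $\|(I-\Pi)P\|_F^2\le C(\epsilon^2n^2+n)\log^2n$ w.h.p.
\end{lemma}

\begin{proof}
Condition on labels satisfying \eqref{eq:spacing}. Put $S=\bar P^2$, $v_i=\sum_j\mathrm{Var}(A_{ij})$ and
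\[
\eta=C\big(n^{1-\min(\alpha,1)}\log^2n+\sqrt{n\log n}\big).
\]
By Hoeffding's inequality, w.h.p.\ every entry of $A^2-\mathrm{diag}(v)$ is within $\eta$ of that of $S$.

Each node $i$ has two other nodes $k$ in its branch with $|u_i-u_k|\le n^{-1}\log^2n$. For these, $\max_l|S_{il}-S_{kl}|\le\eta$. Hence the criterion defining $i^*$ has minimum at most $3\eta$. Choose such a $k$ different from $i^*$. Then
\[
|S_{ii}-S_{ii^*}|\le|S_{ii}-S_{ki}|+|S_{ki}-S_{ki^*}|+|S_{ki^*}-S_{ii^*}|\le\eta+5\eta+\eta .
\]
So $\hat S$ differs from $A^2-\mathrm{diag}(v)$ by a diagonal matrix of norm at most $9\eta$.

Use a subscript $g$ for the rows in $\cC_g$, and let $x\in\R^{\cC_g}$ be a unit vector. Apply \eqref{eq:net} to $E_g$ and an orthonormal basis of the row space of $\bar P_g$. Uniformly in $x$, this gives
\[
2|x^T\bar P_gE_g^Tx|\le C\sqrt N\,\|\bar P_g^Tx\|\le\tfrac12\|\bar P_g^Tx\|^2+CN .
\]
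Also $\|E_gE_g^T-\E E_gE_g^T\|\le C\sqrt{Nn}$ w.h.p. Indeed, the columns in $\cC_g$ contribute $O(N)$ by \eqref{eq:net}. The other columns are independent sub-Gaussian vectors, to which Bernstein's inequality and a net apply. Since $\E E_gE_g^T=\mathrm{diag}(v_i:i\in\cC_g)$, we obtain
\[
\tfrac12\|\bar P_g^Tx\|^2-\tau\le x^T\hat S_{\cC_g,\cC_g}x\le\tfrac32\|\bar P_g^Tx\|^2+\tau,\qquad\tau=C(\sqrt{Nn}+\eta).
\]
As $P^0_g$ has rank at most $r$, the $(r+1)$-th eigenvalue of $\hat S_{\cC_g,\cC_g}$ is at most $\frac32\|\bar P_g-P_g^0\|^2+\tau$. Therefore $\|(I-\Pi_g)\bar P_g\|^2\le3\|\bar P_g-P^0_g\|^2+4\tau$. Using the rank bound again,
\[
\|(I-\Pi_g)P^0_g\|_F^2\le C(\|\bar P_g-P_g^0\|_F^2+\tau).
\]
Summing over $g$ gives $\|(I-\Pi)P\|_F^2\le C(\epsilon^2n^2+n+G\tau)$.

It remains to bound $G\tau$. Since $G\le G_1$, we have $G\sqrt{Nn}\le n\sqrt G\le n^2G^{-2\alpha}$. The term $Gn^{1-\min(\alpha,1)}$ is at most $n$ if $\alpha\ge1$. If $\alpha<1$, it is at most $n^2G^{-2\alpha}$, because $G_0^{1+2\alpha}\le n^{1+\alpha}$.
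\end{proof}

For the next two lemmas let $G>G_1$. Then $G\le G_2$, so
\begin{equation}\label{eq:nu}
\nu Gn^{-3/2}\le G^{-2\alpha}<\sqrt G/n,\qquad\text{and hence}\quad\nu\le2\sqrt N .
\end{equation}
Put $\mu_j=\E[\psi_j\mid u_1,\dots,u_n]$ and $\Gamma_h=N^{-1}\sum_{j\in\cC_h}\phi_j\mu_j^T$. A \emph{batch} is the set of nodes with a given tag.

\begin{lemma}\label{lem:instr}
W.h.p., for every cell $\cC_h$, batch $\cB$ and node $i$,
\begin{itemize}
\item[(i)] $\|\Gamma_h\|+\|\Gamma_h^{-1}\|\le C$;
\item[(ii)] $\|6T\sum_{j\in\cB\cap\cC_h}\phi_j\psi_j^T-N\Gamma_h\|\le CN^{7/8}$ and $\|6T\sum_{j\in\cB\cap\cC_h}\Delta_{ij}\psi_j\|\le C\epsilon N$;
\item[(iii)] $\sum_{j\in\cC_h}\|\psi_j\|^2\le CN\nu$;
\item[(iv)] $\sum_{j\in\cC_h}\phi_j\phi_j^T\succeq cNI$ and $T\sum_{j\in\cB\cap\cC_h}\phi_j\phi_j^T\succeq cNI$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The $\phi_j$ and $\mu_j$ are bounded, so $\|\Gamma_h\|\le C$. Let $\mathcal N_{ka}$ be the set of nodes of the $k$-th subcell with labels in $I_a$. Given the first features, the branches of the nodes are independent. Balance and Chernoff's bound thus give $|\mathcal N_{ka}|\ge cN$ w.h.p.

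For $j\in\mathcal N_{ka}$ we have $\E[\psi(X_{j2})\mid u_j]=m_a+O(1/G)$, where the matrix $[m_1,\dots,m_J]$ has a bounded inverse. In the label model this matrix is the identity. In the Gaussian model, take the first feature of any node in the cell. By balance it almost surely has a preimage $v_a$ in each branch. By \eqref{eq:spacing}, $v_a$ is within $C/G$ of the labels of the cell in that branch. We take $m_a=(f_2(v_a)^l)_{l<J}$, which gives a Vandermonde matrix with bounded, separated points.

Let $\beta\in\R^r$ list the coefficients of polynomials $p_1,\dots,p_J$ of degree below $q$, and put $s_{ka}=N^{-1}\sum_{j\in\mathcal N_{ka}}p_a(t_j)$. The $k$-th block of $\beta^T\Gamma_h$ is $\sum_as_{ka}m_a^T+O(\|\beta\|/G)$. So it suffices to show $\|s\|_F\ge c\|\beta\|$.

Fix $a$, and draw $\tau_k$ independently and uniformly from $\{t_j:j\in\mathcal N_{ka}\}$. The matrix $(\E\tau_k^l)_{1\le k\le q,\,0\le l<q}$ has bounded entries and determinant $\E\prod_{k<k'}(\tau_{k'}-\tau_k)$. The subcells are ordered, so this product has constant sign. With probability bounded below, every $\tau_k$ is in the middle third of its set by rank. In that case $|\tau_k-\tau_{k'}|\ge c$ for $k\ne k'$, by \eqref{eq:spacing}. The determinant is therefore bounded away from zero, which proves (i).

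(ii) Condition on the labels. For every fixed integer $k\ge1$ we have $\E\|\psi_j\|^{2k}\le C_k\nu^{2k-1}$. In the Gaussian model the left side is at most $C_k\nu^k$. In the label model, $\|\psi_j\|\le\nu$ and $\E\|\psi_j\|^2\le J\,\mathrm{tr}\,\Lambda^{-1}\le J\nu$. For fixed numbers $|c_j|\le1$, Rosenthal's inequality and \eqref{eq:nu} give
\[
\E\Big\|\sum_{j\in\cC_h}c_j\big(6T\mathbf 1\{j\in\cB\}\psi_j-\mu_j\big)\Big\|^{2k}
\le C_kT^{2k}\big((N\nu)^k+N\nu^{2k-1}\big)\le C_kT^{2k}N^{3k/2}.
\]
Taking $k$ large, the sum has norm at most $N^{7/8}$ w.h.p. Apply this with $c_j$ proportional to a coordinate of $\phi_j$, and with $c_j=\Delta_{ij}/\epsilon$.

(iii) The sum has mean at most $CN\nu$. By Rosenthal's inequality, its $2k$-th central moment is at most $C_k(N\nu^3)^k$. It therefore exceeds its mean by $N\nu$ with probability at most $C_k(\nu/N)^k$.

(iv) By (i) and Cauchy--Schwarz, $c\|\beta\|^2\le\|\beta^T\Gamma_h\|^2\le CN^{-1}\sum_{j\in\cC_h}(\beta^T\phi_j)^2$. Hoeffding's inequality over the tags transfers this bound to the batches.
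\end{proof}

\begin{lemma}\label{lem:two}
If $G>G_1$, Algorithm~\ref{alg:two} gives $\|(I-\Pi)P\|_F^2\le Cb_n\log^6n$ w.h.p., where $b_n=\epsilon^2n^2+\nu G\sqrt n+n$.
\end{lemma}

\begin{proof}
Condition on labels, features and tags for which Lemmas~\ref{lem:approx} and~\ref{lem:instr} hold. By symmetry it is enough to treat the rows in $V$. Consider one round, and condition also on the edges used in earlier rounds. Then $Q$ is fixed, and the three matrices $E_{V,\cB_b}$ are independent and have independent centered entries.

Let $\Phi_g$ have rows $\phi_i^T$, $i\in V_g$. Define
\[
K_{gh}=Q_g\Phi_gB_{gh},\qquad S_{gh}=\sqrt NK_{gh}\Gamma_h,\qquad
\cE_g=N\sum_h\|K_{gh}\|_F^2,\qquad\cE=\sum_g\cE_g .
\]
The matrix $S_g=[S_{g1},\dots,S_{gG}]$ has rank at most $r$. By Lemma~\ref{lem:instr}(i) and (iv),
\begin{equation}\label{eq:equiv}
\|S_g\|_F^2\asymp\cE_g,\qquad\|QP^0_{V,\cdot}\|_F^2\asymp\cE,\qquad\cE\le CT\|QP^0_{V,\cB_3}\|_F^2 .
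\end{equation}
These relations hold for every block-diagonal $Q$. Let $Q'$ and $\cE'$ be the values after the round, and note that $Q'Q=Q'$. We claim that w.h.p.
\begin{equation}\label{eq:contract}
\cE'\le\cE/2+Cb_n\log^6n .
\end{equation}
Initially $\cE\le Cn^2$, and $2^{-T}\le n^{-2}$. So \eqref{eq:equiv} and \eqref{eq:contract} prove the lemma.

\emph{The Gram matrices.} Substitute $A=P^0+\Delta+E$ in Step 1. This gives $Z^b_g=S_g+\Omega^b+\Xi^b$, where $\Xi^b$ is the contribution of $E$ and $\Omega^b$ is fixed. By Lemma~\ref{lem:instr}(ii),
\[
\|\Omega^b\|_F^2\le z_g^2:=C(N^{-1/4}\cE_g+\epsilon^2Nn).
\]
By Lemma~\ref{lem:instr}(iii) and Hoeffding's lemma, $\Xi^1$ and $\Xi^2$ are $s$-sub-Gaussian with $s^2=CT^2\nu$. They are independent. Suppose $G\le N$, and write
\[
(Z_g^1)^TZ_g^2=(S_g+\Omega^1)^T(S_g+\Omega^2)+(\Xi^1)^T(S_g+\Omega^2)+(Z_g^1)^T\Xi^2 .
\]
All the factors have $rG$ columns, and $\|\Xi^1\|\le Cs\sqrt N$. Apply \eqref{eq:net} to the second term, and to the third conditionally on $\Xi^1$. W.h.p.,
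\[
\|(Z_g^1)^TZ_g^2-S_g^TS_g\|\le\delta_g:=2\|S_g\|z_g+z_g^2+Cs\sqrt{\min(N,G)}\,(\|S_g\|+z_g)+Cs^2\sqrt{NG}.
\]
If $G>N$, the same argument for the transposes gives $\|Z^1_g(Z^2_g)^T-S_gS_g^T\|\le\delta_g$. Put $\gamma=\log^{-2}n$. Using $2xy\le\gamma x^2+y^2/\gamma$ and $\min(N,G)\le\sqrt{NG}\le\sqrt n$, in both cases we get
\begin{equation}\label{eq:delta}
\delta:=\sum_g\delta_g\le C\gamma\cE+Cb_n\log^4n .
\end{equation}

\emph{The case $G>N$.} By Weyl's inequality, the $(r+1)$-th eigenvalue in Step 2 is at most $\delta_g$. Hence $\|Q'_gS_g\|^2\le2\delta_g$, and $\|Q'_gS_g\|_F^2\le2r\delta_g$. By \eqref{eq:equiv}, $\cE'\le C\delta$, which proves \eqref{eq:contract}.

\emph{The case $G\le N$: the set $\cK$ nearly contains the signal.} By Weyl's inequality, each eigenvalue discarded in Step 3 has modulus at most $\delta_g$. So $R_g^TR_g-S_g^TS_g$ has norm at most $2\delta_g$ and rank at most $2r$. Its nuclear norm is thus at most $4r\delta_g$. In particular,
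\begin{equation}\label{eq:R}
\|R\|_F^2\le C(\cE+\delta).
\end{equation}
The inequality of \citet{PS} states that $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\le\|\Sigma-\Sigma'\|_*$ for positive semidefinite $\Sigma,\Sigma'$. Together with the polar decompositions of $S_g$ and $R_g$, it provides a $|V_g|\times r$ matrix $U_g$ with
\[
\|U_g\|\le1,\qquad\|S_g-U_gR_g\|_F^2\le4r\delta_g .
\]
Let $Y_h$ have rows $N^{-1/2}(\Gamma_h^{-1}\phi_j)^T$, $j\in\cB_3\cap\cC_h$, so that $\|Y_h\|_F\le C$. The signal $M=QP^0_{V,\cB_3}$ has blocks $S_{gh}Y_h^T$. Let $M^*$ have blocks $U_gR_{gh}Y_h^T$. Then $\|M-M^*\|_F^2\le C\delta$. Moreover $M^*=\sum_{k,l}W^{kl}\circ\Theta^{kl}$ with the rank-one matrices
\[
\Theta^{kl}_{ij}=\sqrt{d_g}\,(U_g)_{ik}\cdot\sqrt{d'_h}\,(Y_h)_{jl}.
\]
Since $\sum_gd_g=\sum_hd'_h=2G\bar d$, we have $\|\Theta^{kl}\|_*\le CG\bar d$. Thus $M^*\in\cK$. If $R=0$, then $\tilde M=M^*=0$, and \eqref{eq:fit} below holds directly.

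\emph{The case $G\le N$: the fit.} We have $d_gd'_h\ge d_g\bar d\ge\sum_{h'}\|R_{gh'}\|_F^2$, and similarly for columns. So the entries of $W^{kl}$ have modulus at most $1$, and its rows and columns have squared norm at most $N+1$. Also $W^{kl}$ is independent of $E'=E_{V,\cB_3}$. The matrix Bernstein inequality \citep{Tro} gives $\|W^{kl}\circ E'\|\le C\sqrt{N\log n}$ w.h.p.

Because $W^{kl}$ is constant on blocks, $W^{kl}\circ(QE')=Q(W^{kl}\circ E')$. Duality of the operator and nuclear norms now yields
\[
\sup_{M'\in\cK}|\langle QE',M'\rangle|\le C\sqrt{N\log n}\;G\bar d\log n\le C\sqrt n\,\|R\|_F\log^{3/2}n .
\]
By the definition of $\tilde M$,
\[
\|\tilde M-M^*\|_F^2\le2\langle M-M^*+Q\Delta_{V,\cB_3}+QE',\ \tilde M-M^*\rangle+1 .
\]
Combining these two bounds with \eqref{eq:delta} and \eqref{eq:R}, we obtain
\begin{equation}\label{eq:fit}
\|\tilde M-M\|_F^2\le C\big(\delta+\epsilon^2n^2+\gamma\|R\|_F^2+\gamma^{-1}n\log^3n\big)\le C\gamma\cE+Cb_n\log^5n .
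\end{equation}
The rows of $M$ in $V_g$ have rank at most $r$. So Step 5 ensures $\|Q'\tilde M\|_F\le\|\tilde M-M\|_F$, and hence $\|Q'M\|_F\le2\|\tilde M-M\|_F$. By \eqref{eq:equiv}, $\cE'\le CT\|Q'M\|_F^2$. Since $T\gamma\to0$, this proves \eqref{eq:contract}.
\end{proof}

We can now finish the proof of the theorem. For both algorithms, $\Pi$ has rank at most $2rT$ on each cell. Insert Lemma~\ref{lem:var} and either Lemma~\ref{lem:one} or Lemma~\ref{lem:two} into \eqref{eq:split}, using \eqref{eq:nu} in the second case. By \eqref{eq:Gfacts}, w.h.p.\ $\|\hat P-P\|_F^2\le Cn^2\rho_n(\nu)\log^6n$. \qed

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:minimax}}

We bound the Bayes risk for $P_{12}$ under a prior on $\mathcal H$. The same argument applies to every pair. In the one-feature model we use only the two branches of the fold, and read $J$ as $2$ in the lower bounds.

\subsection{The prior}

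Let $\cX$ be the common image of the intervals $I'_a$, and let $v_a:\cX\to I'_a$ be the inverses of $f_1$. Let $k_{a,x}$ be the density of $X_{12}$ given $u_1=v_a(x)$, with respect to a common measure. In the one-feature model, take $X_{12}$ to be constant.

\begin{lemma}\label{lem:contrast}
After shrinking $\cX$ to a fixed subinterval, there are $C^\infty$ functions $\beta_a$ on $\cX$, with derivatives bounded uniformly in $n$, such that for all $x$,
\[
\sum_a\beta_a(x)^2=1,\qquad\int\frac{(\sum_a\beta_a(x)k_{a,x})^2}{\sum_ak_{a,x}}\le\frac C\nu .
\]
\end{lemma}

\begin{proof}
In the one-feature model take $\beta=(1,-1)/\sqrt2$. In the label model take a unit eigenvector for $\lambda_{\min}(\Lambda)$; the integral is then $1/\nu$.

In the Gaussian model let $y_a(x)=f_2(v_a(x))$. If two of the $y_a$ agree on a subinterval, give those two branches the weights $\pm1/\sqrt2$; the integral is zero. Otherwise the closed sets $\{y_a=y_b\}$ are nowhere dense, so the $y_a$ are distinct on some closed subinterval. There, take $\beta_a$ proportional to $1/\prod_{b\ne a}(y_a-y_b)$. These divided-difference weights annihilate polynomials of degree at most $J-2$. Replacing the denominator by $k_{1,x}$, the integral is at most
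\[
\sum_{a,b}\beta_a\beta_b\,e^{(y_a-y_1)(y_b-y_1)/\sigma^2}
=\sum_{l\ge J-1}\frac{(\sum_a\beta_a(y_a-y_1)^l)^2}{l!\,\sigma^{2l}}\le C\sigma^{-2(J-1)}.\qedhere
\]
\end{proof}

Call node $i$ \emph{active} if $u_i\in\bigcup_av_a(\cX)$, and reveal to the estimator which nodes are active. Given that $i$ is active and $X_{i1}=x$, we have $u_i=v_a(x)$ with probability $p_a(x)=|v_a'(x)|/\sum_b|v'_b(x)|$. These functions are smooth and bounded below by some $c_1>0$. The first feature of an active node has a density bounded above and below on $\cX$.

We now choose $G$, $N$ and $\epsilon$ afresh. Let $n^c\le G\le\lceil G_0\rceil$, and cut $\cX$ into $G$ equal intervals. The \emph{cell} $g(i)$ of an active node is the interval containing $X_{i1}$. Let $\chi_g$ be the rescaling to the $g$-th interval of a fixed nonzero $C^\infty$ function with values in $[0,1]$ and compact support in $(0,1)$. Define
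\[
\zeta_g(v_a(x))=c_1\chi_g(x)\beta_a(x)/p_a(x),
\]
and $\zeta_g=0$ elsewhere. These functions have disjoint supports, $|\zeta_g|\le1$, and $|\zeta_g^{(l)}|\le C_lG^l$. With independent uniform signs $\varsigma_{gh}=\varsigma_{hg}$, let
\begin{equation}\label{eq:prior}
w(u,v)=\frac12+\epsilon\sum_{g\ne h}\varsigma_{gh}\zeta_g(u)\zeta_h(v).
\end{equation}
If $\epsilon\le cG^{-\alpha}$, then $w\in\mathcal H$ and $1/4\le w\le3/4$.

Put $\xi_i=\sum_g\zeta_g(u_i)$ and $M_{ij}=P_{ij}-1/2$. Then $M_{ij}=\epsilon\varsigma_{g(i)g(j)}\xi_i\xi_j$ for active nodes in different cells, and $M_{ij}=0$ otherwise. Let $\mathcal F_1$ be generated by the first features and the activity indicators. Let $\mathcal F$ be generated by $\mathcal F_1$ and the second features. Given $\mathcal F$, the $\xi_i$ and the signs are independent.

Given $\mathcal F_1$, the variables $m_i=\E[\xi_i\mid\mathcal F]$ are independent. For an active node with $X_{i1}=x$, Bayes' formula and Lemma~\ref{lem:contrast} give
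\begin{equation}\label{eq:theta}
\E[m_i^2\mid\mathcal F_1]=c_1^2\chi_{g(i)}(x)^2\int\frac{(\sum_a\beta_ak_{a,x})^2}{\sum_ap_ak_{a,x}}\le\theta:=\min(1,C/\nu).
\end{equation}
Let $N=Cn/G$ with $C$ large, and let $\mathcal A\in\mathcal F_1$ be the event that no cell has more than $N$ nodes. Then $\Pr(\mathcal A)\to1$. Since $\E\xi_i^2\ge c$ and two nodes share a cell with probability $O(1/G)$,
\begin{equation}\label{eq:energy}
\E[\mathbf 1_{\mathcal A}M_{12}^2]\ge c_2\epsilon^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:minimax}}

We use the two-point bound. Suppose a parameter takes two values at distance $d$, with probabilities $\pi,\pi'$, and the data have densities $k,k'$. Then the Bayes squared error is at least $\frac12d^2\min(\pi,\pi')\int\min(k,k')$. We call the last integral the \emph{overlap}.

Take $G=\lceil G_0\rceil$ and $\epsilon=cG^{-\alpha}$ in \eqref{eq:prior}. Reveal all labels, and all signs except $\varsigma_{g(1)g(2)}$. On $\mathcal A$, this sign affects at most $N^2$ edges. The Kullback--Leibler divergence between its two values is thus at most $C\epsilon^2N^2\le1/2$, for small $c$. By Pinsker's inequality and \eqref{eq:energy}, the risk is at least $c\epsilon^2\ge cn^{-2\alpha/(\alpha+1)}$.

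Next, there are branches $a\ne b$ for which $k_{a,x}$ and $k_{b,x}$ have overlap at least $c$, for all $x$. This is clear in the one-feature model, and in the Gaussian model because $\sigma\ge1$. In the label model, the rows of $\Lambda$ sum to $J$ and $\lambda_{\min}(\Lambda)\le J/2$. Gershgorin's theorem then gives $\Lambda_{ab}\ge1/4$ for some $a\ne b$. Since the coordinates of $\ell$ are at most $J$, the overlap is at least $1/(4J)$.

Let $\cX'$ be the middle third of $\cX$. Let $\chi$ be a fixed smooth function supported in $v_a(\cX)$ and equal to $1$ on $v_a(\cX')$. Take $w(u,v)=1/2+cn^{-1/2}(\chi(u)+\chi(v))$. Reveal $u_2,\dots,u_n$, and whether $u_1\in v_a(\cX')\cup v_b(\cX')$. This event has probability at least $c$. On it, $u_1$ has two possible values given $X_{11}$, each with probability at least $c$. The two values of $P_{12}$ differ by $cn^{-1/2}$. The two laws of $A$ have overlap at least $1/2$ by Pinsker's inequality, so the two laws of $(A,X_{12})$ have overlap at least $c$. The risk is therefore at least $c/n$.

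For the upper bound, use the cells of Section~\ref{sec:method} with $G=\lfloor G_0\rfloor$. Let $\Pi$ minimize $\|A-\Pi A\Pi\|_F$ among block-diagonal projections of rank at most $r$ per cell. Then $\Pi A\Pi$ is a least squares fit over a set that contains $P^0$. Let $\Pi'$ be the block-diagonal projection, of rank at most $2r$ per cell, whose range also contains the coordinates of the $\phi_i$ in each cell. The least squares inequality gives
\[
\|\Pi A\Pi-P^0\|_F\le2\|\Pi'(A-P^0)\Pi'\|_F .
\]
Lemmas~\ref{lem:approx} and~\ref{lem:var} now bound the risk of \eqref{eq:est} by $C\rho^*_n\log n$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the following result of \citet{SW}, restated as Proposition~1 in \citet{LG}. Suppose that $(P_e)$ is a random vector with entries in $[1/4,3/4]$, that the $A_e$ are conditionally independent $\mathrm{Bernoulli}(P_e)$, and that $x$ is a function of $(P_e)$. Then every polynomial $\hat x$ of degree at most $D$ in $A$ satisfies
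\begin{equation}\label{eq:SW}
\E(\hat x-x)^2\ge\E x^2-\sum_{|H|\le D}16^{|H|}\kappa_H^2 .
\end{equation}
Here $H$ ranges over sets of indices, and $\kappa_H$ is the joint cumulant of $x$ and $(P_e)_{e\in H}$. We apply this conditionally on $\mathcal F$, with the prior \eqref{eq:prior} and $x=M_{12}$.

\begin{lemma}\label{lem:cum}
Let $\omega=\max(1,N\theta^2)$. If $\epsilon^4GN^2\omega\le\lambda^2$ and $\epsilon^2N\omega\le\lambda$, then on $\mathcal A$,
\[
\E\Big[\sum_{|H|\le D}16^{|H|}\kappa_H^2\ \Big|\ \mathcal F_1\Big]\le\epsilon^2\sum_{l=1}^D(2^{13}D^6\lambda)^l .
\]
\end{lemma}

\begin{proof}
We have $\kappa_\emptyset=0$. For nonempty $H$, let $H^+$ be the multigraph obtained by adding the edge $\{1,2\}$. By shift invariance, $\kappa_H$ is the joint cumulant of $(M_e)_{e\in H^+}$. Suppose that it is nonzero. Then every edge of $H^+$ joins active nodes in different cells. Group the edges into \emph{classes} according to the pair of cells that they join. Let $H^+$ have $m$ edges, $t$ classes and $v$ nodes, of which $v_1$ have degree one.

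Flipping $\varsigma_{gh}$ preserves the prior, so every class has even size. Thus $t\le m/2$.

A joint cumulant vanishes if its arguments split into two independent families. So the classes can be ordered such that each shares a node with an earlier one. Hence $H^+$ meets at most $t+1$ cells, and $v\le2m-t+1$.

Counting degrees gives $v_1\ge2(v-m)$. If node $i$ has degree one, then $\xi_i$ occurs in only one argument. In the expansion of the cumulant in moments, every term therefore has the factor $m_i$. The coefficients of that expansion have total modulus $\sum_\pi(|\pi|-1)!\le m^{m-1}$, where $\pi$ ranges over the partitions of the edges. By \eqref{eq:theta},
\[
\E[\kappa_H^2\mid\mathcal F_1]\le m^{2(m-1)}\epsilon^{2m}\theta^{2(v-m)_+}.
\]

We count the sets $H$ with given $(m,t,v)$ by choosing the other cells, the other nodes, and then the edges. There are at most $G^{t-1}(mN)^{v-2}(2m^2)^{m-1}$ of them. Also $m^{v-2}\le m^{2(m-1)}$, and
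\[
N^{v-2}\theta^{2(v-m)_+}\le N^{m-2}\omega^{(v-m)_+}\le N^{m-2}\omega^{m-t+1}.
\]
Since $\omega\le N$, the hypotheses give
\[
\epsilon^{2m}G^{t-1}N^{m-2}\omega^{m-t+1}
=\epsilon^2\,(\epsilon^2\omega^2)\,(\epsilon^4GN^2\omega)^{t-1}(\epsilon^2N\omega)^{m-2t}\le\epsilon^2\lambda^{m-1}.
\]
There are at most $m^2\le4^{m-1}$ pairs $(t,v)$. So the sets with $|H|=m-1$ contribute at most $\epsilon^2(128m^6\lambda)^{m-1}$. Finally, $m\le2D$.
\end{proof}

To complete the proof, take $G=\lceil\max(G_1,G_2)\rceil$, so that $\rho_n(\nu)\asymp\rho_n^*+G^{-2\alpha}$. If $G^{-2\alpha}\le\rho_n^*$, the claim follows from Theorem~\ref{thm:minimax}. Otherwise $G<G_0$ and $nG^{-2\alpha}>1$. The choice of $G$ gives $G^{-4\alpha}\le\min(G/n^2,\nu^2G^2/n^3)$, and therefore
\[
G^{-4\alpha}GN^2\omega\le C,\qquad G^{-2\alpha}N\omega\le nG^{-4\alpha}N\omega\le C .
\]
Let $\lambda=c_3D^{-6}$, with $c_3$ so small that $\sum_{l\ge1}(2^{13}c_3)^l\le c_2/2$. Let $\epsilon^2=c\lambda G^{-2\alpha}$, with $c$ so small that $w\in\mathcal H$ and the hypotheses of Lemma~\ref{lem:cum} hold.

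Given $\mathcal F$, an estimator of degree at most $D$ is a polynomial in $A$. Combining \eqref{eq:energy}, \eqref{eq:SW} and Lemma~\ref{lem:cum}, we conclude that
\[
\E(\hat P_{12}-P_{12})^2\ge c_2\epsilon^2/2\ge cD^{-6}\rho_n(\nu).
\]
This proves Theorem~\ref{thm:lower}. \qed

\begin{thebibliography}{99}\small

\bibitem[Bunea et~al.(2020)]{BGLRV}
F.~Bunea, C.~Giraud, X.~Luo, M.~Royer and N.~Verzelen (2020). Model assisted variable clustering: minimax-optimal recovery and algorithms. \emph{Ann. Statist.} 48.

\bibitem[Chatterjee(2015)]{Cha}
S.~Chatterjee (2015). Matrix estimation by universal singular value thresholding. \emph{Ann. Statist.} 43.

\bibitem[Deshpande et~al.(2018)]{DSMM}
Y.~Deshpande, S.~Sen, A.~Montanari and E.~Mossel (2018). Contextual stochastic block models. \emph{NeurIPS}.

\bibitem[Even et~al.(2025)]{EGV}
B.~Even, C.~Giraud and N.~Verzelen (2025). Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.

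\bibitem[Foygel et~al.(2011)]{FSSS}
R.~Foygel, R.~Salakhutdinov, O.~Shamir and N.~Srebro (2011). Learning with the weighted trace-norm under arbitrary sampling distributions. \emph{NeurIPS}.

\bibitem[Gao et~al.(2015)]{GLZ}
C.~Gao, Y.~Lu and H.~H. Zhou (2015). Rate-optimal graphon estimation. \emph{Ann. Statist.} 43.

\bibitem[Gong et~al.(2026)]{GHL}
S.~Gong, D.~Huang and Z.~Li (2026). Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173.

\bibitem[Holmgren and Wein(2021)]{HW}
J.~Holmgren and A.~S. Wein (2021). Counterexamples to the low-degree conjecture. \emph{ITCS}.

\bibitem[Kitamura and Laage(2024)]{KL}
Y.~Kitamura and L.~Laage (2024). Estimating stochastic block models in the presence of covariates. arXiv:2402.16322.

\bibitem[Luo and Gao(2024)]{LG}
Y.~Luo and C.~Gao (2024). Computational lower bounds for graphon estimation via low-degree polynomials. \emph{Ann. Statist.} 52. arXiv:2308.15728.

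\bibitem[Powers and St{\o}rmer(1970)]{PS}
R.~T. Powers and E.~St{\o}rmer (1970). Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.} 16.

\bibitem[Schramm and Wein(2022)]{SW}
T.~Schramm and A.~S. Wein (2022). Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50. arXiv:2008.02269.

\bibitem[Su et~al.(2018)]{SWL}
Y.~Su, R.~K.~W. Wong and T.~C.~M. Lee (2018). Network estimation via graphon with node features. arXiv:1809.00420.

\bibitem[Tropp(2012)]{Tro}
J.~A. Tropp (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.

\bibitem[Xu(2018)]{Xu}
J.~Xu (2018). Rates of convergence of spectral methods for graphon estimation. \emph{ICML}. arXiv:1709.03183.

\bibitem[Zhang et~al.(2022)]{ZCW}
A.~R. Zhang, T.~T. Cai and Y.~Wu (2022). Heteroskedastic PCA: algorithm, optimality, and applications. \emph{Ann. Statist.} 50.

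\bibitem[Zhang et~al.(2014)]{ZMZ}
P.~Zhang, C.~Moore and L.~Zdeborov\'a (2014). Phase transitions in semisupervised clustering of sparse networks. \emph{Phys. Rev. E} 90.

\bibitem[Zhang et~al.(2017)]{ZLZ}
Y.~Zhang, E.~Levina and J.~Zhu (2017). Estimating network edge probabilities by neighbourhood smoothing. \emph{Biometrika} 104.

\end{thebibliography}

\end{document}
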